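# The Coin Problem Is Hard in Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coin problem, an algorithm reads $n$ independent uniform bits and must output their majority with constant advantage. Braverman, Garg, Li, Wang, Woodruff and Zhang (STOC 2024) proved that a constant number of passes requires $\Omega(\log n)$ bits of memory. Their information measure needs all passes to visit the bits in the same order. We ask whether an algorithm can save memory by changing the order between passes, and show that it can save at most a constant factor.

1. For every constant $k$, an algorithm that makes $k$ passes, each in an order of its own choice, needs $\Omega(\log n)$ bits. This holds even for advantage $n^{-c}$, where $c>0$ depends only on $k$.
2. The reads need not be arranged in passes. Any fixed schedule of $O(n)$ reads needs $\Omega(\log n)$ bits to succeed with probability $2/3$.

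Both results follow from a bound of $O(kw\cdot n^{1/2-c_k})$, with $c_k=2^{-O(k^2)}$, on the level-one Fourier mass of oblivious read-$k$ branching programs of width $w$. The proof removes one pass at a time. It conditions on many intermediate states of the other passes, and then restores independence by revealing noisy posterior means.

## 1 Introduction

Lower bounds for multi-pass streaming usually assume that each pass replays the previous one. When the data consists of independent samples, however, its order has no meaning, and an algorithm that can reread the data can often reorder it too. A table can be scanned by rows and then by columns, and a training set is commonly reshuffled between epochs.

This freedom can be valuable. A row scan followed by a column scan recognizes permutation matrices with $O(1)$ bits. A constant number of passes in any single order needs polynomially many bits for the same task (see [Weg00]). We ask whether reordering also helps with counting.

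**Coin Problem.** Let $X_1,\dots,X_n$ be independent and uniform in $\{-1,1\}$. The goal is to output their majority with probability noticeably above $1/2$. A counter does this with $O(\log n)$ bits.

Braverman, Garg and Woodruff [BGW20] proved that one pass needs $\Omega(\log n)$ bits. Braverman, Garg and Zamir [BGZ21] extended this to the detection of any bias polynomially smaller than $n^{-1/3}$. Braverman, Garg, Li, Wang, Woodruff and Zhang [BGL+24] introduced a multi-pass information measure and proved that $k$ passes need $\Omega((\log n)/k)$ bits for success probability $0.999$. Recent work also studies the problem in communication models [KJ26, DS26].

**Passes in different orders.** The measure of [BGL+24] rests on a conditional independence property, their Claim 3.1. Given the state of every pass at position $j$ and at the end of the stream, the coins before $j$ are independent of the coins after $j$. For a row scan and a column scan there is no corresponding cut in the middle of the data, because the second pass crosses every boundary between rows once per column.

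For computing majority *exactly*, arbitrary orders have long been understood. Alon and Maass [AM88] and Babai, Pudlák, Rödl and Szemerédi [BPRS90] showed that bounded-width branching programs need length $\Omega(n\log n)$; see also [LRT22]. The standard ways of handling different orders are to fix most of the input or to reduce to two-party communication. Neither applies directly to the coin problem:

- Two orders may agree, up to reversal, on only $O(\sqrt n)$ coins. These coins contribute $O(n^{1/4})$ to the sum, so a successful algorithm can ignore them.
- Two players can solve the coin problem to any constant error with $O(1)$ bits of communication.

To our knowledge, no superconstant memory bound has been published even for two passes in arbitrary orders.

### 1.1 Our Contributions

As in [BGL+24], algorithms are non-uniform and are not charged for a clock. We also give them unlimited random bits for free. Throughout, let
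$$c_k=(25k\cdot 5^k+1)^{-2k}=2^{-O(k^2)}.$$

**Theorem 1.1 (Coin Problem in Arbitrary Orders).** *Suppose an algorithm with $s$ bits of memory makes $k$ passes over $n$ uniform bits. Before each pass, it may choose the order of that pass as any function of its current memory and its random bits. Then it outputs the majority with probability at most*
$$\frac12+O\!\left(k\,2^{ks}\,n^{-c_k/6}\right).$$
*In particular, for every constant $k$, advantage $n^{-c_k/12}$ requires $s=\Omega(\log n)$.*

For constant $k$ the memory bound is optimal up to a constant factor. It covers randomly reshuffled passes as a special case. Our dependence on $k$ is much weaker than the factor $1/k$ that [BGL+24] obtain for a common order.

The theorem follows from a statement about branching programs. A program is *oblivious read-$k$* if it follows a fixed sequence of reads in which every variable occurs at most $k$ times.

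**Theorem 1.2 (Level-One Bound).** *Let $F:\{-1,1\}^n\to[-1,1]$ be a function of the final state of an oblivious read-$k$ program of width $w$. Then*
$$\sum_{u=1}^n\big|\mathbb E[F(X)X_u]\big|=O\!\left(kw\cdot n^{1/2-c_k}\right).$$

For majority the left side is $\Theta(\sqrt n)$. Polylogarithmic bounds are known for read-once programs of constant width [Ste13, SVW14]. Theorem 1.2 allows repeated reads and small polynomial width.

Our first application is an average-case counterpart of the length bounds of [AM88, BPRS90].

**Theorem 1.3 (Linear Time Needs Logarithmic Space).** *For every constant $k$, an oblivious program of length $kn$ that outputs the majority of $n$ uniform bits with probability $2/3$ has width $n^{\Omega(1)}$. An oblivious program of constant width needs length $\Omega(n\sqrt{\log\log n})$ for this task.*

The second application concerns biases polynomially larger than $n^{-1/2}$. A footnote of [BGL+24] identifies larger biases as a bottleneck for their technique.

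**Theorem 1.4 (Biased Coins).** *Let $F$ be as in Theorem 1.2, and let $\mathbb E_\beta$ denote expectation over independent coins of mean $\beta$. For $|\beta|\le 1/2$,*
$$|\mathbb E_\beta F-\mathbb E_0F|=O\!\left(|\beta|\,kw\cdot n^{1/2-c_k}\right).$$

### 1.2 Technical Overview

Let $S$ be the sum of the coins. We want to show that $\mathbb E[F\cdot S]\ll\sqrt n$. Consider two passes. Cut the first into $m$ segments, called *rows*, and the second into $t\gg m$ segments, called *columns*. Both $m$ and $t$ are polynomial in the width $w$.

**One pass.** Suppose the rows are independent and only $w$ states cross each boundary between them. Then the final state says little about the fluctuations of $S$, whatever the distribution of each row (Lemma 3.1). We cannot simply apply this to the two passes separately. The first pass might output useful information under a mask that the second pass removes.

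**Restoring independence.** We condition on the list $\Pi$ of states of the second pass at all column boundaries. This makes the rows dependent. However, the first pass interacts with a row only through its entry state and exit state. Hence the rest of the input matters to that row only through a vector $\tau$ of $2w^2$ statistics.

We reveal the posterior mean $\Psi=\mathbb E[\tau\mid\text{row},\Pi]$ with a little Gaussian noise, and resample the row given what was revealed. This barely changes $\mathbb E[F\cdot S]$. Once every row has been resampled, the new rows are conditionally independent and the one-pass bound applies.

**Why the posterior mean is harmless.** The main step is to show that a smooth function $\varphi(\Psi)$ is nearly uncorrelated with the sum of the row. Split the row into *cells*, one for each column. Let $\Psi_J$ be the posterior mean when column $J$ is revealed as well.

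Given $\Pi$, the vector $\Psi_J$ does not depend on the cell in column $J$. So the correlation of $\varphi(\Psi_J)$ with the sum of that cell is bounded by the theorem for one fewer pass.

It remains to replace $\varphi(\Psi)$ by $\varphi(\Psi_J)$. Their difference is of order $t^{-1/2}$, which is too large to sum over the cells. But $\Psi_J-\Psi$ is a martingale difference, and the sum of the cell is known before column $J$ is revealed. Therefore *the first-order error vanishes exactly*, and the remainder is small enough to sum.

**More passes.** With three or more passes we reveal one segment from each remaining pass, at successively finer scales. The segments are now dependent given $\Pi$. We control the martingale differences by revealing a sparse random set of segments in advance.

That last device is the pinning lemma of [Mon08, RT12]. Using Gaussian observations to weaken correlations comes from stochastic localization [Eld20, EM22]. Conditioning on memory states and then altering the input, so as to reach a one-pass problem, is also the outline of the simulation in [BGL+24].

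### 1.3 Future Directions

We expect that $\Omega((\log n)/k)$ bits are necessary in arbitrary orders, but our proof does not give this. It also does not cover algorithms that choose every individual read adaptively. Finally, it would be interesting to know whether the tight needle lower bound of [BGL+24] survives reordering. Our argument loses polynomial factors in the width, which that problem cannot afford.

### 1.4 Organization

Section 2 defines the quantity on which we induct. Section 3 proves three basic tools. Section 4 proves Theorem 1.2, and Section 5 derives the other theorems. One standard calculation is deferred to Appendix A.

## 2 Preliminaries

For a finite set $U$ of variables, $X$ is uniform on $\{-1,1\}^U$. For $T\subseteq U$, we write $X_T$ for its restriction to $T$ and $S_T=\sum_{u\in T}X_u$. We use
$$\mathbb E S_T^2=|T|,\qquad \mathbb E S_T^4\le 3|T|^2 .$$
Vector norms are Euclidean. Constants in $O(\cdot)$ are absolute.

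**Programs.** A *program* of width $w$ on $U$ consists of a sequence $u_1,\dots,u_L\in U$, a start state in $[w]$, and $L$ maps $[w]\times\{-1,1\}\to[w]$. Step $\ell$ applies the $\ell$-th map to the current state and $X_{u_\ell}$. If some variables are fixed, the steps that read them can be composed into adjacent steps. This gives a program of the same width on the remaining variables, with the same final state.

**Systems.** A *system* on $U$ is a list of $r\ge0$ programs $P_1,\dots,P_r$ of width $w$, in which $P_i$ reads every variable exactly $k_i\ge1$ times. Each program has its own fixed start state. We write $Z_i$ for the final state of $P_i$.

The system has $h=\sum_i k_i$ *reads*, and its *weight* is
$$2h-r=\sum_i(2k_i-1).$$
The weight decreases when a program is deleted, and also when one is split in two. We number the reads of each variable $1,\dots,h$, program by program and in order of time.

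Fix $k$, $w$, and a power of two $n$. Define
$$\Delta_d=\sup\big|\mathbb E[F(Z_1,\dots,Z_r)\,S_U]\big| .$$
The supremum is over all sets $U$ with $|U|\le n$, all systems on $U$ with at most $k$ reads and weight at most $d$, and all $F:[w]^r\to[-1,1]$. Then $\Delta_d$ is nondecreasing in $d$. Also $\Delta_0=0$, since a system of weight zero is empty.

**Segments and types.** A *segment* $J$ is an interval of consecutive steps of one program, and $\mathrm{var}(J)$ is the set of variables it reads. Suppose every program of a system has been cut into segments. The *transcript* $\Pi$ is the list of states at the ends of all segments. Two variables have the same *type* if, for every $j$, their $j$-th reads lie in the same segment.

Conditioned on $\Pi$, the input is uniform on the strings that satisfy one constraint for each segment $J$: the segment must take its given entry state to its given exit state. This constraint involves only $X_{\mathrm{var}(J)}$.

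## 3 Basic Properties of Programs and Posteriors

### 3.1 One Pass over Independent Blocks

The first lemma is a one-pass bound for arbitrary independent blocks. The cube root in its proof corresponds to the threshold of [BGZ21]. We give a short proof of the form we need.

**Lemma 3.1.** *Let $Y_1,\dots,Y_m$ be independent random variables with finite ranges. Let $M_0$ be fixed, and let $M_a=\delta_a(M_{a-1},Y_a)\in[w]$. Let $D_a$ be a function of $Y_a$ with mean zero. Then for every $F:[w]\to[-1,1]$,*
$$\Big|\mathbb E\Big[F(M_m)\sum_a D_a\Big]\Big|\le 2(mw)^{1/6}\Big(\sum_a\mathbb E D_a^4\Big)^{1/4}.$$

*Proof.* The martingale $R_a=\mathbb E[F(M_m)\mid Y_1,\dots,Y_a]$ is a function of $M_a$. Its increments $I_a=R_a-R_{a-1}$ satisfy $\sum_a\mathbb E I_a^2\le1$. Put
$$p_{a,b}=\Pr[M_{a-1}=b],\qquad e_{a,b}=\mathbb E\big[\,|I_a|\ \big|\ M_{a-1}=b\big],$$
omitting states of probability zero.

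Let $(M',R')$ be an independent copy of the process, and condition on $(M_{a-1},M'_{a-1})=(b,b')$. By Jensen's inequality, the conditional mean of $|R_a-R'_a|$ is at least $|R_{a-1}-R'_{a-1}|$. If $b=b'$, the latter is zero, while averaging over $R'_a$ alone shows that the former is at least $e_{a,b}$. Thus step $a$ increases $\mathbb E|R_a-R'_a|$ by at least $\sum_b p_{a,b}^2e_{a,b}$. Since $|R_m-R'_m|\le2$,
$$\sum_{a,b}p_{a,b}^2\,e_{a,b}\le2 .$$

Let $\theta=(mw)^{-1/3}$. Pairs with $p_{a,b}>\theta$ contribute at most $2/\theta$ to $\sum p_{a,b}e_{a,b}$. The other pairs contribute at most $\sqrt{mw\theta}$, by Cauchy–Schwarz and $\sum p_{a,b}e_{a,b}^2\le1$. Hence
$$\sum_a\mathbb E|I_a|\le3(mw)^{1/3}.$$

Finally, $\mathbb E[F(M_m)D_a]=\mathbb E[I_aD_a]$, and Hölder's inequality gives
$$\sum_a\mathbb E|I_aD_a|\le\Big(\sum_a\mathbb E|I_a|\Big)^{1/2}\Big(\sum_a\mathbb E I_a^2\Big)^{1/4}\Big(\sum_a\mathbb E D_a^4\Big)^{1/4}.$$
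The lemma follows. ∎

### 3.2 Restricting to One Type

**Lemma 3.2.** *Cut a system with $h\le k$ reads on at most $n$ variables into segments, and let $\Pi$ be its transcript. Let $T$ be a nonempty set of variables of one type, whose reads occupy $q$ segments. Then for every function $F$ with values in $[-1,1]$,*
$$\big|\mathbb E[F(\Pi,X_{U\setminus T})\,S_T]\big|\le w^k\Delta_{2h-q}.$$

*Proof.* Fix $X_{U\setminus T}$. For $b\in[w]^q$, let $Z^b$ be the list of exit states of the $q$ segments when they are started in the states $b$. Within one of these segments, all variables of $T$ are read equally often. So $Z^b$ is the list of final states of a system on $T$ with $h$ reads and weight $2h-q$.

No other segment reads $T$. Hence the true entry state of each of the $q$ segments is either a constant or a fixed function of the exit state of the preceding one in its program. It follows that $Z^b$ determines whether the true entry states equal $b$. When they do, $Z^b$ also determines $\Pi$. Therefore $F=\sum_bF_b(Z^b)$ for functions $F_b$ with values in $[-1,1]$, and the sum has $w^q\le w^k$ terms. ∎

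### 3.3 Pinning

The following is a variance form of the pinning lemma [Mon08, RT12].

**Lemma 3.3.** *Let $\tau$ be a square-integrable random vector, and let $Y_0,Y_1,\dots,Y_t$ be arbitrary random variables. For $A\subseteq[t]$ put $\tau_A=\mathbb E[\tau\mid Y_0,(Y_c)_{c\in A}]$. Independently of these variables, choose $p$ uniformly in $[0,\eta]$, where $0<\eta\le1$, and put each $c\in[t]$ in $A$ independently with probability $p$. Then*
$$\sum_{c=1}^t\mathbb E\|\tau_{A\cup\{c\}}-\tau_A\|^2\le\frac{\mathbb E\|\tau\|^2}{\eta}.$$

*Proof.* For a fixed set $A$, let $e(A)=\mathbb E\|\tau_A\|^2$. Then $0\le e(A)\le\mathbb E\|\tau\|^2$, and
$$e(A\cup\{c\})-e(A)=\mathbb E\|\tau_{A\cup\{c\}}-\tau_A\|^2\ge0 .$$
Let $g(p)=\mathbb E_p[e(A)]$ be the mean of $e(A)$ at rate $p$. Differentiating this polynomial gives
$$g'(p)=\sum_c\mathbb E_p\big[e(A\cup\{c\})-e(A\setminus\{c\})\big]\ge\sum_c\mathbb E_p\big[e(A\cup\{c\})-e(A)\big].$$
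Now average over $p\in[0,\eta]$. ∎

## 4 Lower Bound for Arbitrary Orders

The main theorem of this section is the following recursion. Let $\gamma=25k\cdot5^k$.

**Theorem 4.1.** *Let $d\ge1$, and let $K\ge2kw$ be a power of two with $K^\gamma\le n$. Then*
$$\Delta_d\le\frac{12\sqrt n}{K}+K^\gamma\Delta_{d-1}.$$

We first show that it implies the level-one bound.

*Proof of Theorem 1.2.* By negating variables, we may assume that every $\mathbb E[FX_u]$ is nonnegative. Add steps that leave the state unchanged until every variable is read exactly $k$ times. The program is now a system of weight $2k-1$. After rounding $n$ up to a power of two, it suffices to bound $\Delta_{2k-1}$.

If $n^{c_k}<4kw$, the trivial bound $\sqrt n$ suffices. Otherwise let $K$ be the largest power of two not exceeding $n^{c_k}$, so that $K\ge2kw$. For $1\le d\le2k-1$ put
$$K_d=K^{(\gamma+1)^{2k-1-d}}.$$
Then $K_d^\gamma\le n$, and $K_{d-1}=K_d^{\gamma+1}$ for $d\ge2$. Starting from $\Delta_0=0$ and applying Theorem 4.1 with $K_d$, we obtain $\Delta_d\le12d\sqrt n/K_d$ by induction. Thus
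$$\Delta_{2k-1}\le \frac{24k\sqrt n}{K}\le48k\,n^{1/2-c_k}.\qquad∎$$

The rest of the section proves Theorem 4.1. Fix a nonempty system $P_1,\dots,P_r$ and a function $F$ as in the definition of $\Delta_d$. We use the parameters
$$m=K^{14},\qquad\sigma=K^{-17},\qquad\eta=K^{-32},\qquad t_j=K^{100\cdot5^j}\quad(1\le j\le k-1).$$
The numbers $m$ and $t_j$ are powers of two that do not exceed $K^\gamma$, so they divide $n$.

### 4.1 Cutting the First Program into Rows

Cut $P_1$ into $m$ segments, called *rows*, each of length at most $k_1n/m$. Empty rows are allowed. Call a variable *local* if all its reads by $P_1$ lie in one row. If $P_1$ is a single pass, every variable is local.

Regard each of $P_2,\dots,P_r$ as one segment. The nonlocal variables then fall into at most $m^k$ types. Each of these types occupies at least $r+1$ segments. By Lemma 3.2, the nonlocal variables contribute at most
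$$(mw)^k\Delta_{d-1}\tag{1}$$
to $|\mathbb E[F\,S_U]|$.

To bound the contribution of the local variables, fix the nonlocal ones arbitrarily. From now on $U$ denotes the set of local variables, and the programs are restricted to it. Let $B_a$ be the set of local variables of row $a$. The sets $B_1,\dots,B_m$ partition $U$, and $|B_a|\le n/m$. The state of $P_1$ after row $a$ has the form
$$M_a=\delta_a(M_{a-1},X_{B_a}),$$
and $Z_1=M_m$.

If $r=1$, then Lemma 3.1 with $D_a=S_{B_a}$ bounds $|\mathbb E[F\,S_U]|$ by $2(mw)^{1/6}(3n^2/m)^{1/4}\le6\sqrt n/K$, and we are done.

So assume $r\ge2$. The remaining system $P_2,\dots,P_r$ has weight at most $d-1$. Let $h$ be its number of reads, so $1\le h\le k-1$. From here on, reads, segments and types refer only to this remaining system.

### 4.2 Noisy Posterior Means Reveal Little about the Sum

For each $j\in[h]$, cut each of $P_2,\dots,P_r$ into consecutive segments of length $n/t_j$, the last possibly shorter. These are the *level-$j$ segments*, and there are at most $kt_j$ of them. Each level refines the previous one. Let $\Pi$ be the transcript at level $h$. It contains $Z_2,\dots,Z_r$.

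A *random leak* is a set $\Lambda\subseteq U$, drawn independently of $X$ as follows.

1. For each level, independently choose a rate uniformly in $[0,\eta]$.
2. Select each segment independently, with probability equal to the rate of its level.
3. Let $\Lambda$ be the union of $\mathrm{var}(J)$ over all selected segments $J$.

A variable is read by at most $h$ segments on each of the $h$ levels. It therefore lies in $\Lambda$ with probability at most $k^2\eta$.

**Lemma 4.2.** *Let $B,\Lambda_0\subseteq U$ be fixed sets. Let $\tau$ be a vector-valued function of $(\Pi,X_{U\setminus B},X_{\Lambda_0})$, and put $Q=\mathbb E\|\tau\|^2$. Let $\Lambda$ be a random leak and $G$ an independent standard Gaussian vector. Define*
$$\mathcal C=(\Pi,\Lambda,X_{\Lambda_0\cup\Lambda}),\qquad\Psi=\mathbb E[\tau\mid X_B,\mathcal C],\qquad W=\Psi+\sigma G .$$
*Then*
$$\mathbb E\big|\mathbb E[S_B\mid W,\mathcal C]\big|\le\sqrt{|B\cap\Lambda_0|+k^2\eta|B|}+\frac{3\sqrt n}{K^{15}}\Big(\frac Q{K^{15}}\Big)^{3/4}+(kwt_h)^k\Delta_{d-1}.$$

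*Proof.* **Smoothing.** Let $\chi(W,\mathcal C)$ be the sign of $\mathbb E[S_B\mid W,\mathcal C]$. Define
$$\varphi(z)=\mathbb E_G[\chi(z+\sigma G,\mathcal C)].$$
This function depends on $\mathcal C$, which we suppress in the notation. The left side of the lemma equals $\mathbb E[\varphi(\Psi)S_B]$.

We have $|\varphi|\le1$. Differentiating the Gaussian density shows that the first and second derivatives of $\varphi$ in any unit direction are at most $1/\sigma$ and $2/\sigma^2$ in absolute value. Hence
$$\big|\varphi(z+v)-\varphi(z)-\langle\nabla\varphi(z),v\rangle\big|\le\min\Big\{\frac{2\|v\|}\sigma,\frac{\|v\|^2}{\sigma^2}\Big\}\le2\Big(\frac{\|v\|}\sigma\Big)^{3/2}.\tag{2}$$

Let $B'=B\setminus(\Lambda_0\cup\Lambda)$. Since $\Lambda$ is independent of $X$, replacing $S_B$ by $S_{B'}$ costs at most
$$\mathbb E|S_{B\setminus B'}|\le\sqrt{\mathbb E|B\setminus B'|}.$$
This is at most the first term of the claimed bound.

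**Revealing one segment per read.** Let $\mathbf J=(J_1,\dots,J_j)$ be a tuple in which $J_i$ is a level-$i$ segment. Define
$$T_{\mathbf J}=\{u\in B':\text{the $i$-th read of $u$ lies in $J_i$ for every }i\le j\},$$
$$\Psi_{\mathbf J}=\mathbb E\big[\tau\ \big|\ X_B,\ \mathcal C,\ X_{\mathrm{var}(J_1)\cup\dots\cup\mathrm{var}(J_j)}\big],$$
$$\Theta_j=\sum_{\mathbf J\text{ of length }j}\mathbb E\big[\varphi(\Psi_{\mathbf J})\,S_{T_{\mathbf J}}\big].$$
We must bound $\Theta_0=\mathbb E[\varphi(\Psi)S_{B'}]$. There are at most $N_j=\prod_{i\le j}kt_i$ tuples of length $j$.

Fix $j\in[h]$. Let $\mathbf J$ range over tuples of length $j-1$, and let $J$ range over level-$j$ segments. The sets $T_{\mathbf J,J}$ partition $T_{\mathbf J}$, so
$$\Theta_j-\Theta_{j-1}=\sum_{\mathbf J,J}\mathbb E\Big[\big(\varphi(\Psi_{\mathbf J,J})-\varphi(\Psi_{\mathbf J})\big)S_{T_{\mathbf J,J}}\Big].$$

Put $v_{\mathbf J,J}=\Psi_{\mathbf J,J}-\Psi_{\mathbf J}$. Given the variables conditioned on in $\Psi_{\mathbf J}$, this vector has mean zero. Those variables include $X_B$ and $\mathcal C$, so they determine both $\nabla\varphi(\Psi_{\mathbf J})$ and $S_{T_{\mathbf J,J}}$. Consequently
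$$\mathbb E\big[\langle\nabla\varphi(\Psi_{\mathbf J}),v_{\mathbf J,J}\rangle\,S_{T_{\mathbf J,J}}\big]=0 .$$
By (2) and Hölder's inequality,
$$|\Theta_j-\Theta_{j-1}|\le2\Big(\sigma^{-2}\sum_{\mathbf J,J}\mathbb E\|v_{\mathbf J,J}\|^2\Big)^{3/4}\Big(\sum_{\mathbf J,J}\mathbb E S_{T_{\mathbf J,J}}^4\Big)^{1/4}.\tag{3}$$

To bound the first sum in (3), fix $\mathbf J$ and the segments selected by the leak on all levels other than $j$. Apply Lemma 3.3 with the variables $X_{\mathrm{var}(J)}$ as $Y_1,Y_2,\dots$, the level-$j$ selection as $A$, and the rest of the conditioning in $\Psi_{\mathbf J}$ as $Y_0$. This is valid because $\tau$ does not depend on the leak. We obtain $\sum_J\mathbb E\|v_{\mathbf J,J}\|^2\le Q/\eta$. So the first sum is at most $N_{j-1}Q/\eta$.

For the second sum, note that the sets $T_{\mathbf J,J}$ are disjoint and each has at most $n/t_j$ elements. So this sum is at most $3n^2/t_j$.

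Since $1/(\sigma^2\eta)=K^{66}$, inequality (3) becomes
$$|\Theta_j-\Theta_{j-1}|\le3\sqrt n\,\Big(\frac Q{K^{15}}\Big)^{3/4}\Big(\frac{N_{j-1}^3K^{243}}{t_j}\Big)^{1/4}.$$
We have $N_{j-1}\le K^{\,j-1+25(5^j-5)}$, and hence $t_j\ge N_{j-1}^3K^{307}$. The last factor is therefore at most $K^{-16}$. Summing over the $h\le K$ levels bounds $|\Theta_h-\Theta_0|$ by the second term of the lemma.

**The last posterior ignores its own cell.** Fix the leak and a tuple $\mathbf J$ of length $h$. Write
$$T=T_{\mathbf J},\qquad A=B\cup\Lambda_0\cup\Lambda\cup\mathrm{var}(J_1)\cup\dots\cup\mathrm{var}(J_h),$$
so that $\Psi_{\mathbf J}=\mathbb E[\tau\mid\Pi,X_A]$.

Every read of a variable in $T$ lies in some $J_i$. Since the levels are nested, every level-$h$ segment that reads a variable of $T$ is contained in some $J_i$. Its constraint therefore involves only $X_A$.

Given $(\Pi,X_A)$, the string $X_{U\setminus A}$ is thus uniform on the solutions of the remaining constraints. None of these involves $X_T$. Moreover, $T\subseteq B\setminus\Lambda_0$, so $\tau$ is a function of $(\Pi,X_{U\setminus T})$. It follows that $\Psi_{\mathbf J}$ is a function of $(\Pi,X_{U\setminus T})$. The same is true of $\mathcal C$, because $T\subseteq B'$, and hence of $\varphi(\Psi_{\mathbf J})$.

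Partition $B'$ into types with respect to the level-$h$ segments. There are at most $(kt_h)^k$ types, and each is contained in a single set $T_{\mathbf J}$. Each type occupies at least one segment in each of the $r-1$ programs, and $2h-(r-1)\le d-1$. By Lemma 3.2, each type contributes at most $w^k\Delta_{d-1}$ in absolute value. Averaging over the leak gives
$$|\Theta_h|\le(kwt_h)^k\Delta_{d-1},$$
which is the third term. ∎

### 4.3 Resampling the Rows

We now replace the rows seen by $P_1$, one at a time, with new rows $X^*_1,\dots,X^*_m$. The transcript $\Pi$, and with it $Z_2,\dots,Z_r$, is always computed from the original input $X$.

Let $\Lambda_1,\dots,\Lambda_m$ be independent random leaks. For $0\le a\le m$ put
$$\mathcal C_a=(\Pi,\ \Lambda_1,\dots,\Lambda_a,\ X_{\Lambda_1\cup\dots\cup\Lambda_a}).$$
Write $\mathrm{sum}(x)$ for the sum of the entries of a string $x$.

**Construction.** Step $a$ produces a string $X_a^*\in\{-1,1\}^{B_a}$ and a real number $D_a$. Suppose steps $1,\dots,a-1$ have been carried out, and define the following.

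- $M^*_{a-1}$ is the state of $P_1$ after reading $X_1^*,\dots,X_{a-1}^*$.
- For $b'\in[w]$, $F_{a,b'}$ is $F(z,Z_2,\dots,Z_r)$, where $z$ is the state that $P_1$ reaches from $b'$ by reading the original rows $a+1,\dots,m$.
- $O_a=\sum_{i<a}D_i+\sum_{i>a}S_{B_i}$ is the contribution of the other rows.

Define two vectors in $\mathbb R^{2w^2}$, each with a pair of coordinates for every $(b,b')\in[w]^2$:
$$\tau_a(b,b')=\mathbf 1[M^*_{a-1}=b]\;F_{a,b'}\cdot\Big(\frac{O_a}{\sqrt n},\ 1\Big),$$
$$\kappa_a(x)(b,b')=\mathbf 1[\delta_a(b,x)=b']\cdot\Big(1,\ \frac{\mathrm{sum}(x)}{\sqrt n}\Big).$$
Thus $\sqrt n\,\langle\tau_a,\kappa_a(x)\rangle$ equals $O_a+\mathrm{sum}(x)$ times the value of $F$ obtained when $P_1$ reads $x$ in row $a$.

Step $a$ proceeds as follows.

1. Let $\Psi_a=\mathbb E[\tau_a\mid X_{B_a},\mathcal C_a]$. Let $W_a=\Psi_a+\sigma G_a$, where $G_a$ is a fresh standard Gaussian vector.
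2. Using fresh randomness, draw $X_a^*$ from the conditional law of $X_{B_a}$ given $(W_a,\mathcal C_a)$.
3. Let $\mu_a=\mathbb E[S_{B_a}\mid W_a,\mathcal C_a]$ and $D_a=\mathrm{sum}(X_a^*)-\mu_a$.

The vector $\Psi_a$ is a function of $(X_{B_a},\mathcal C_a)$ alone. Its definition averages over the earlier resampled rows, so it does not depend on their realized values.

We track the hybrid quantities
$$H_a=\mathbb E\Big[F_{a,M^*_a}\cdot\Big(\sum_{i\le a}D_i+\sum_{i>a}S_{B_i}\Big)\Big],\qquad0\le a\le m,$$
where $M_0^*=M_0$. Our goal is to bound $H_0=\mathbb E[F\,S_U]$.

**Claim 4.3.** *For every $a\in[m]$, we have $|H_a-H_{a-1}|\le2\sigma w^{3/2}\sqrt n+\mathbb E|\mu_a|$.*

*Proof.* Write $\kappa=\kappa_a(X_{B_a})$ and $\bar\kappa=\mathbb E[\kappa\mid W_a,\mathcal C_a]$. By the definitions,
$$H_{a-1}=\sqrt n\;\mathbb E\langle\tau_a,\kappa\rangle,\qquad H_a=\sqrt n\;\mathbb E\langle\tau_a,\kappa_a(X_a^*)\rangle-\mathbb E[F_{a,M_a^*}\,\mu_a].$$
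The last expectation is at most $\mathbb E|\mu_a|$ in absolute value.

Since $\kappa$ is a function of $X_{B_a}$, we have $\mathbb E\langle\tau_a,\kappa\rangle=\mathbb E\langle\Psi_a,\kappa\rangle$. We also have
$$\mathbb E\langle\tau_a,\kappa_a(X_a^*)\rangle=\mathbb E\langle\tau_a,\bar\kappa\rangle=\mathbb E\langle\Psi_a,\bar\kappa\rangle .$$
The first equality averages over the fresh randomness used to draw $X_a^*$. The second holds because $\bar\kappa$ is a function of $(X_{B_a},\mathcal C_a,G_a)$, and $G_a$ is independent of $(\tau_a,X_{B_a},\mathcal C_a)$.

Now $\kappa-\bar\kappa$ has mean zero given $W_a$, and $\Psi_a=W_a-\sigma G_a$. Therefore
$$\big|\mathbb E\langle\Psi_a,\kappa-\bar\kappa\rangle\big|=\sigma\big|\mathbb E\langle G_a,\kappa-\bar\kappa\rangle\big|\le\sigma\sqrt{2w^2}\,\sqrt{\mathbb E\|\kappa\|^2}.$$
Finally, $\mathbb E\|\kappa\|^2=w(1+|B_a|/n)\le2w$. ∎

**Claim 4.4.** *For every $a\in[m]$, we have $\mathbb E|\mu_a|\le4K^{-15}\sqrt n+(kwt_h)^k\Delta_{d-1}$.*

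*Proof.* Let $\bar\tau_a=\mathbb E[\tau_a\mid X,\Lambda_1,\dots,\Lambda_m]$. Then $\Psi_a=\mathbb E[\bar\tau_a\mid X_{B_a},\mathcal C_a]$.

Given $X$ and the leaks, the pairs $(X_i^*,D_i)$ for $i<a$ are independent. The law of the $i$-th pair depends only on $(X_{B_i},\mathcal C_i)$. Apart from these pairs, $\tau_a$ depends only on $\Pi$ and the original rows after $a$. Hence $\bar\tau_a$ is a function of $(X_{U\setminus B_a},\mathcal C_{a-1})$. In particular, it does not depend on $\Lambda_a$.

Each $D_i$ has the same law as $S_{B_i}-\mu_i$, so $\mathbb E D_i^2\le n/m$. The triangle inequality in $L^2$ gives $\mathbb E O_a^2\le(m-1)^2n/m$. Thus
$$\mathbb E\|\bar\tau_a\|^2\le\mathbb E\|\tau_a\|^2\le w\big(1+\mathbb E O_a^2/n\big)\le wm\le K^{15}.$$

Fix $\Lambda_1,\dots,\Lambda_{a-1}$ and let $\Lambda_0$ be their union. Apply Lemma 4.2 with $B=B_a$, $\tau=\bar\tau_a$ and $\Lambda=\Lambda_a$. Then average over the earlier leaks, using the concavity of the bound in $|B\cap\Lambda_0|$ and in $Q$.

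The first term averages to at most $\sqrt{a\,k^2\eta\,n/m}\le k\sqrt{\eta n}\le K^{-15}\sqrt n$. The second averages to at most $3K^{-15}\sqrt n$. ∎

**Claim 4.5.** *We have $|H_m|\le6\sqrt n/K$.*

*Proof.* Condition on $X$, all the leaks, and $G_1,\dots,G_m$. This fixes $Z_2,\dots,Z_r$ and every pair $(W_a,\mathcal C_a)$. The strings $X_1^*,\dots,X_m^*$ are then independent, and each $D_a$ is a mean-zero function of $X_a^*$.

Apply Lemma 3.1 under this conditioning, and then remove the conditioning by Jensen's inequality. This gives
$$|H_m|\le2(mw)^{1/6}\Big(\sum_a\mathbb E D_a^4\Big)^{1/4}.$$
Conditional expectation contracts $L^4$, so $\mathbb E D_a^4\le16\,\mathbb E S_{B_a}^4\le48(n/m)^2$. Hence
$$|H_m|\le6w^{1/6}m^{-1/12}\sqrt n\le\frac{6\sqrt n}K.\qquad∎$$

*Proof of Theorem 4.1.* Sum Claims 4.3 and 4.4 over the $m=K^{14}$ rows, and add Claim 4.5. Since $m\sigma w^{3/2}\le1/K$, we get
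$$|H_0|\le\frac{(2+4+6)\sqrt n}K+m(kwt_h)^k\Delta_{d-1}.$$
This holds for every fixing of the nonlocal variables. It remains to add their contribution (1). Since $kw\le K/2$ and $t_h\le K^{20\cdot5^k}$, the total coefficient of $\Delta_{d-1}$ is
$$(mw)^k+m(kwt_h)^k\le\tfrac12K^{15k}+\tfrac12K^{14+k+20k\cdot5^k}\le K^\gamma.\qquad∎$$

## 5 Applications to the Coin Problem

Oblivious read-$k$ programs are closed under fixing variables, so Theorem 1.2 holds for all their restrictions. The next lemma converts this into a bound on the correlation with majority. We write $\mathrm{Maj}\in\{-1,1\}$ for the majority, with ties broken arbitrarily. The proof is in Appendix A.

**Lemma 5.1.** *Let $F:\{-1,1\}^n\to[-1,1]$ and $\varepsilon\ge n^{-1/2}$. Suppose that $\big|\mathbb E[F\,S_T\mid X_{[n]\setminus T}]\big|\le\varepsilon\sqrt n$ for every $T\subseteq[n]$ and every value of $X_{[n]\setminus T}$. Then $|\mathbb E[F\cdot\mathrm{Maj}]|=O(\varepsilon^{1/6})$.*

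Consequently, every $F$ as in Theorem 1.2 satisfies
$$|\mathbb E[F\cdot\mathrm{Maj}]|=O\big((kw)^{1/6}n^{-c_k/6}\big).\tag{4}$$

*Proof of Theorem 1.1.* By averaging, we may fix the random bits. Let $w=2^s$, and let $F\in\{-1,1\}$ be the output.

A list $z\in[w]^{k-1}$ of states at the ends of the first $k-1$ passes determines all $k$ orders. Let $F_z$ equal $F$ when these are the true end states, and $0$ otherwise. Then $F_z$ is computed by an oblivious read-$k$ program of width $w+1$. This program follows the orders determined by $z$, and enters an absorbing state if a pass ends in the wrong state.

Since $F=\sum_zF_z$, inequality (4) gives $|\mathbb E[F\cdot\mathrm{Maj}]|=O(kw^kn^{-c_k/6})$. The success probability is $(1+\mathbb E[F\cdot\mathrm{Maj}])/2$. ∎

*Proof of Theorem 1.3.* Consider an oblivious program of width $w$ and length at most $kn$ whose output satisfies $\mathbb E[F\cdot\mathrm{Maj}]\ge1/3$. Let $A$ be a large absolute integer constant, and let $T$ be the set of variables read at most $Ak$ times. At most $n/A$ variables lie outside $T$.

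The majority of $X_T$ can differ from $\mathrm{Maj}$ only if $|S_T|\le|S_{[n]\setminus T}|$. The two sums are independent, and each value of $S_T$ has probability $O(n^{-1/2})$. So this event has probability $O(A^{-1/2}+n^{-1/2})$. For large $A$ and $n$, the output therefore has correlation at least $1/6$ with the majority of $X_T$.

Fix the variables outside $T$ so as to preserve this correlation, and apply (4) to the resulting read-$Ak$ program. We obtain
$$kw=\Omega(n^{c_{Ak}}).$$
For constant $k$, this says $w=n^{\Omega(1)}$. For constant $w$, it forces $2^{O(k^2)}\ge\log n$, that is, $k=\Omega(\sqrt{\log\log n})$. ∎

*Proof of Theorem 1.4.* We use the standard connection between level-one bounds and biased coins (see [Agr19]). By symmetry, assume $\beta\ge0$.

A coin of mean $\beta$ can be sampled by fixing it to $+1$ with probability $\beta$ and leaving it uniform otherwise. Let $T$ be the set of unfixed coins, and let $F_T$ be the restriction of $F$ to $T$. Differentiating the multilinear extension of $F$ gives
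$$\frac{d}{d\beta}\,\mathbb E_\beta F=\frac1{1-\beta}\,\mathbb E_T\,\mathbb E[F_T\,S_T].$$
By Theorem 1.2, the right side is $O(kw\,n^{1/2-c_k})$ in absolute value for $\beta\le1/2$. Integrating from $0$ to $\beta$ proves the theorem. ∎

## A Omitted Proof in Section 5

We use the following fact from Stein's method [CGS11, Lemma 2.4]. If $\psi:\mathbb R\to\mathbb R$ is $1$-Lipschitz and has mean zero under the standard Gaussian law, then the equation
$$g'(x)-xg(x)=\psi(x)$$
has a solution with $\|g\|_\infty,\|g'\|_\infty,\|g''\|_\infty\le2$.

*Proof of Lemma 5.1.* We may assume $\varepsilon\le1$. Let $\alpha=\varepsilon^{1/6}$ and $\psi(x)=\max\{-\alpha,\min\{x,\alpha\}\}$. This function is odd and $1$-Lipschitz, so the fact above supplies a solution $g$.

Partition $[n]$ into $q=\lceil\varepsilon^{-2/3}\rceil\le n$ sets $T_1,\dots,T_q$, each of size at most $2n/q$. Put $\xi_i=S_{T_i}/\sqrt n$ and $\xi=\sum_i\xi_i$. Then
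$$\mathbb E[F\,\xi g(\xi)]=\sum_i\mathbb E[F\,\xi_i\,g(\xi-\xi_i)]+\sum_i\mathbb E\big[F\,\xi_i\,(g(\xi)-g(\xi-\xi_i))\big].$$

The factor $g(\xi-\xi_i)$ depends only on variables outside $T_i$. By the hypothesis, the first sum is at most $2q\varepsilon$ in absolute value.

By Taylor's theorem, the second sum differs from $\mathbb E[F\,g'(\xi)\sum_i\xi_i^2]$ by at most $\sum_i\mathbb E|\xi_i|^3=O(q^{-1/2})$. The variable $\sum_i\xi_i^2$ has mean $1$ and variance $O(1/q)$. So the second sum equals $\mathbb E[F\,g'(\xi)]+O(q^{-1/2})$.

The equation for $g$ now gives
$$|\mathbb E[F\,\psi(\xi)]|=O(q\varepsilon+q^{-1/2})=O(\varepsilon^{1/3}).$$
Finally, $\mathrm{Maj}=\psi(\xi)/\alpha$ unless $|\xi|<\alpha$, which has probability $O(\alpha+n^{-1/2})$. Therefore
$$|\mathbb E[F\cdot\mathrm{Maj}]|=O\big(\varepsilon^{1/3}/\alpha+\alpha+n^{-1/2}\big)=O(\varepsilon^{1/6}).\qquad∎$$
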